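\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Sn}{\mathbf{S}_{\mathrm{near}}}
\newcommand{\Sf}{\mathbf{S}_{\mathrm{far}}}
\newcommand{\df}{\mathsf{d}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\tH}{\widetilde H}

\title{A priori error estimates of arbitrary order for the optimal control of the integral fractional Laplacian with smooth domain and data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a fully discrete scheme for the linear-quadratic optimal control of the integral fractional Laplacian of any order $s\in(0,1)$, with constant control bounds, on a bounded $C^\infty$ domain of $\R^n$. The discrete control is admissible and piecewise polynomial on semialgebraic cells that the scheme generates. For data of class $C^\gamma$, with any $\gamma>0$, and for any $\delta>0$, its $L^2$-error is $\mathcal O(N^{-\gamma/n+\delta})$. Here $N$ bounds both the number of cells and the number of operations in exact real arithmetic. No assumption on the active set is needed. If the bounds satisfy $a\le0<b$, no deterministic method based on point values of the data has a better exponent than $\gamma/n$. The polynomial degree and the constants depend on $\gamma$ and $\delta$ and are large.
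\end{abstract}

\noindent\textbf{AMS} 35R11, 49M25, 65N15, 65Y20, 14P10.

\section{Introduction}
Fractional operators describe diffusion with long jumps, and the integral fractional Laplacian is their standard example. Its discretization faces two well-known obstacles. All points of the domain interact, and solutions behave like $\operatorname{dist}(x,\partial\Omega)^s$ near the boundary, however smooth the data are.

Optimal control with pointwise bounds adds a third obstacle. The optimal control has a kink along the boundary of the active set. This set is unknown, need not be regular, and may reach $\partial\Omega$ when one of the bounds is zero.

The closest earlier work is that of D'Elia, Glusa, and Ot\'arola \cite{DGO}, who use piecewise linear states and either piecewise constant or variationally discretized \cite{Hinze} controls. On smooth domains and quasi-uniform meshes, their $L^2$-estimate for the control has order $h^{\min\{1,s+1/2\}-\epsilon}$. On graded planar meshes with $N$ unknowns, and for $s>1/2$, it has order $N^{-1/2}\log N$. Later work treats semilinear equations, Lipschitz polytopes, and variational discretization on graded meshes \cite{O1,O2}, as well as bilinear control \cite{BFOQ}. All these orders saturate: beyond a low threshold, smoother data do not improve them. Exponential convergence is known for the state equation alone, with analytic data on polygons and cuboids \cite{FMMS,BFMMS}. It is also known for boundary control of second order equations, under assumptions on the switching points \cite{WW}. We know of no estimate of arbitrary order for the constrained fractional problem in dimension $n\geq2$ that is free of assumptions on the active set.

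We now state the problem. Let $n\ge1$, $s\in(0,1)$, $\alpha>0$, and $a<b$, and let $\Omega\subset\R^n$ be a bounded domain with $C^\infty$ boundary. Given $f,u_d\in L^2(\Omega)$, we minimize
\begin{equation}\label{eq:J}
J(u,z)=\tfrac12\|u-u_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|z\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{eq:constraints}
(-\Delta)^su=f+z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\R^n\setminus\Omega,\qquad a\le z\le b\ \text{ a.e.\ in }\Omega,
\end{equation}
where $(-\Delta)^s$ has Fourier symbol $|\xi|^{2s}$.

Our main result, Theorem \ref{thm:main}, removes the saturation. Suppose that the data have been approximated on a uniform grid of width $h$. For any $q\ge1$ and $\delta>0$, we compute with $\mathcal O(h^{-n-\delta})$ real operations an admissible control $z_h$ such that
\[
\|\bar z-z_h\|_{L^2(\Omega)}\lesssim(\text{data approximation error})+h^q .
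\]
For data of class $C^\gamma$ this is the rate $N^{-\gamma/n+\delta}$ in terms of the total work $N$. For $C^\infty$ data every algebraic order is therefore attainable, whatever the active set. The gain comes from a different scheme, and we claim no better rate for the schemes of \cite{DGO}. The result is asymptotic: the degrees and constants are too large for a direct implementation, and we report no numerical experiments.

The proof rests on two facts. First, piecewise polynomials on semialgebraic cells can be truncated exactly, and they can be integrated with respect to a variable at a cost that is an arbitrarily small power of the inverse tolerance. Second, kinks need to be tracked only through the short range part of the solution operator. That part has norm $\mathcal O(h^s)$, so a bounded number of nested integrations suffices.

Several ideas come from elsewhere. The approximability of semialgebraic objects to any order goes back to Yomdin and Gromov \cite{Yomdin,Gromov}; we prove the variant that we need directly. Quadrature on such sets, one variable at a time, is developed in \cite{Saye}. The splitting into near and far fields is that of panel clustering \cite{HN}; see \cite{KM} for the inverse of the fractional Laplacian. Iterating on a small remainder is the principle of two-grid methods for control problems \cite{Hackbusch}. Regularity through families of diffeomorphisms is the parameter trick of \cite{Angenent}.

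Section \ref{sec:notation} collects notation and the results that we quote. Section \ref{sec:control} recalls the optimality conditions and studies the kernel of the solution operator. Section \ref{sec:approx} presents the scheme, the error estimates, and a lower bound.

\section{Notation and preliminaries}\label{sec:notation}
After a translation and a dilation, which only rescale the data and the parameters, we assume that $\overline\Omega\subset B:=(0,1)^n$ and $\operatorname{diam}\Omega\le1$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(B)$, and also $\|\cdot\|$ for the induced operator norm. We fix $\df\in C^\infty(\R^n)$ with $\Omega=\{\df>0\}$ and $\nabla\df\ne0$ on $\{\df=0\}$, and set
\[
\hat x=(x,\df(x))\in\R^{n+1}.
\]
Constants hidden in $\lesssim$ and $\mathcal O(\cdot)$ never depend on mesh sizes, length scales, or tolerances.

\subsection{Function spaces}
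For $\mu\ge0$, $\tH^\mu(\Omega)$ consists of the functions in $H^\mu(\R^n)$ supported in $\overline\Omega$. For $\mu\in(0,1)$ it is the interpolation space $[L^2(\Omega),H^1_0(\Omega)]_\mu$ \cite{McLean}. We equip $\tH^s(\Omega)$ with the inner product
\[
\mathcal A(v,w)=\frac{C(n,s)}2\iint_{\R^n\times\R^n}\frac{(v(x)-v(x'))(w(x)-w(x'))}{|x-x'|^{n+2s}}\,dx\,dx'
\]
associated with $(-\Delta)^s$, and with its norm $\|\cdot\|_s$. The dual space is $H^{-s}(\Omega)$.

\subsection{The state equation}
For $g\in L^2(B)$, let $\bS g\in\tH^s(\Omega)$ solve $\mathcal A(\bS g,v)=(g,v)$ for all $v\in\tH^s(\Omega)$. The linear operator $\bS$ is bounded and self-adjoint on $L^2(B)$. By the weak maximum principle it preserves nonnegativity.

\begin{proposition}[regularity of the state]\label{pro:state}
The operator $\bS$ is bounded from $L^2(\Omega)$ to $\tH^\mu(\Omega)$ for $\mu<\min\{2s,s+1/2\}$, and from $L^\infty(\Omega)$ to $C^s(\R^n)$.
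\end{proposition}
\begin{proof}
See \cite[Theorem 1.1]{BN} and \cite[Proposition 1.1]{RS}.
\end{proof}

\subsection{Piecewise polynomials and operation counts}
We count operations on a random access machine with exact real numbers. Arithmetic operations, comparisons, real powers, and evaluations of $\df$ and of two fixed cutoff functions have unit cost. Nothing that depends on the mesh size is precomputed.

A \emph{cell of degree at most $D$} in $\R^m$ is a Boolean combination of at most $D$ sets $\{A>0\}$, where the $A$ are polynomials of degree at most $D$. A \emph{piecewise polynomial of degree at most $D$} on a cube is given by a finite partition into such cells and a polynomial of degree at most $D$ on each of them.

\begin{proposition}[real algebraic geometry]\label{pro:rag}
The following hold with constants that depend only on $m$ and $D$.
\begin{enumerate}
\item[(a)] A subset of $\R^m$ defined by a first order formula with at most $D$ quantified variables and at most $D$ polynomials of degree at most $D$ is a cell of degree $\mathcal O(1)$. Its description can be computed with $\mathcal O(1)$ operations.
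\item[(b)] Given $M$ cells of degree at most $D$, one can compute with $\mathcal O(M^{c(m)})$ operations a partition of $\R^m$ into cells of degree $\mathcal O(1)$, and write each given cell as a union of some of them. The exponent $c(m)$ does not depend on $D$.
\item[(c)] If a polynomial $A$ of degree at most $D$ has a coefficient of modulus $1$, then $\{x\in[0,1]^m:|A(x)|<\epsilon^D\}$ has measure $\mathcal O(\epsilon)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Parts (a) and (b) are quantifier elimination and cylindrical algebraic decomposition; see \cite[Chapters 5 and 11]{BPR} and also \cite{CEGS}. Part (c) follows from the multivariate Remez inequality \cite{BG}.
\end{proof}

\section{The fractional optimal control problem}\label{sec:control}
\subsection{First order optimality conditions}
Problem \eqref{eq:J}--\eqref{eq:constraints} has a unique solution $(\bar u,\bar z)$. With $\proj(t)=\min\{b,\max\{a,t\}\}$, it is characterized by \cite[Section 3]{DGO}
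\begin{equation}\label{eq:opt}
\bar u=\bS(f+\bar z),\qquad\bar p=\bS(\bar u-u_d),\qquad\bar z=\proj(-\bar p/\alpha).
\end{equation}
We use the last formula to extend $\bar z$ to $B$. It is equivalent to $(\bar p+\alpha\bar z,z-\bar z)\ge0$ for all $z$ with values in $[a,b]$.

\begin{lemma}[perturbation of the data]\label{lem:data}
If $z^*$ is the optimal control for the data $f^*,u_d^*$, then $\|\bar z-z^*\|\lesssim\|\bS(f-f^*)\|+\|\bS(u_d-u_d^*)\|$.
\end{lemma}
\begin{proof}
Let $e=\bar z-z^*$. The sum of the two variational inequalities gives
\[
\alpha\|e\|^2+\|\bS e\|^2\le-\big(\bS^2(f-f^*)-\bS(u_d-u_d^*),e\big).\qedhere
\]
\end{proof}

\subsection{Regularity of the kernel of the solution operator}
Since nothing is known about the active set, we study the regularity of $\bS$ instead of that of $\bar z$. Fix a smooth $\varphi\ge0$, supported in the unit ball and with integral $1$. Fix also a smooth nonincreasing $\omega$ with $\omega=1$ on $(-\infty,1]$ and $\omega=0$ on $[2,\infty)$. Let $\rho_0\le\rho\le1$ be powers of two, $\varphi_\rho=\rho^{-n}\varphi(\cdot/\rho)$, and $\chi=1-\omega(\df/\rho_0)$. Define
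\[
G(\cdot,y)=1_\Omega(y)\,\bS[\varphi_\rho(\cdot-y)],\qquad G^\flat(x,y)=\chi(x)\chi(y)G(x,y).
\]
Let $\bS^\flat$ be the integral operator with kernel $G^\flat$. We measure kernels in the Hilbert space $\mathcal H$ with norm $\|K\|_{\mathcal H}^2=\int_B\|K(\cdot,y)\|_s^2\,dy$. This norm dominates the operator norm from $L^2(B)$ to $\tH^s(\Omega)$.

\begin{lemma}[regularized kernel]\label{lem:reg}
Let $\beta=\frac12\min\{s,1-s\}$. Then
\[
\|G-G^\flat\|_{\mathcal H}\lesssim\rho^{-n/2}\rho_0^\beta,\qquad\|\bS-\bS^\flat\|\lesssim\rho^s+\rho^{-n/2}\rho_0^\beta .
\]
For a power of two $h\in[\rho,1]$, the operator $\Sn$ with kernel $\omega(|x-y|/h)G^\flat(x,y)$ satisfies $\|\Sn\|\lesssim h^s$.
\end{lemma}
\begin{proof}
By Hardy's inequality, multiplication by $1-\chi$ has norm $\mathcal O(1)$ on $H_0^1(\Omega)$ and norm $\mathcal O(\rho_0)$ from $H^1_0(\Omega)$ to $L^2(\Omega)$. Its norm on $L^2(\Omega)$ is at most $1$. By interpolation, it has norm $\mathcal O(\rho_0^\beta)$ from $\tH^{s+\beta}(\Omega)$ to $\tH^s(\Omega)$. Proposition \ref{pro:state} bounds $G(\cdot,y)$ in $\tH^{s+\beta}(\Omega)$ by $\mathcal O(\rho^{-n/2})$. Since $\{y\in\Omega:\chi(y)\ne1\}$ has measure $\mathcal O(\rho_0)$, the first estimate follows.

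The operator with kernel $G$ maps $g$ to $\bS(\varphi_\rho*(1_\Omega g))$, and $\|g-\varphi_\rho*g\|_{H^{-s}(\R^n)}\lesssim\rho^s\|g\|_{L^2(\R^n)}$. This gives the second estimate.

Let $Q$ run over the dyadic cubes of side $h$, and let $Q^*$ be the concentric cube of side $5h$. The embedding of $\tH^s(\Omega)$ into $L^p$ with $1/p=1/2-s/(2n)$ shows that $\|g\|_{H^{-s}(\Omega)}\lesssim h^{s/2}\|g\|$ if $g$ is supported in $Q^*$. As $0\le G^\flat\le G$, we obtain
\[
|(\Sn g,v)|\le\sum_Q\big(\bS(\varphi_\rho*(1_Q|g|)),1_{Q^*}|v|\big)\lesssim h^s\|g\|\|v\|.\qedhere
\]
\end{proof}

We decompose $G^\flat$ according to the distance from the diagonal. Set $\omega_\rho(w)=\omega(|w|/\rho)$, and $\omega_r(w)=\omega(|w|/r)-\omega(2|w|/r)$ for $r=2\rho,4\rho,\dots,1$. These functions sum to $1$ for $|w|\le1$.

\begin{theorem}[structure of the kernel]\label{thm:kernel}
For $r=\rho,2\rho,\dots,1$ there is a smooth function $F_r(X,Y,W)$ on $(\R^{n+1})^3$ such that
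\[
\omega_r(x-y)G^\flat(x,y)=F_r(\hat x,\hat y,\hat x-\hat y)\qquad\text{for }x,y\in B.
\]
It vanishes unless $X_{n+1}\ge\rho_0/2$, $Y_{n+1}\ge\rho_0/2$, and $|W|\lesssim r$. For all multi-indices $\mu,\nu,\lambda$,
\begin{equation}\label{eq:F}
|\partial_X^\mu\partial_Y^\nu\partial_W^\lambda F_r|\lesssim\rho_0^{-c_0}(|X_{n+1}|+\rho_0)^{-\mu_{n+1}}(|Y_{n+1}|+\rho_0)^{-\nu_{n+1}}r^{-|\lambda|}.
\end{equation}
The hidden constant depends on the multi-indices, but $c_0$ depends only on $n$.
\end{theorem}
\begin{proof}
By interior regularity $G$ is smooth in $\Omega\times\Omega$. We obtain the uniform bounds in three steps.

\emph{Step} 1. Fix $y\in\Omega$. Let $V_1,\dots,V_j$ and $Z_1,\dots,Z_k$ be smooth, compactly supported vector fields tangent to $\partial\Omega$, with
\[
|D^mV_i|\lesssim1,\qquad|D^mZ_i|\lesssim r^{1-m}\qquad\text{for all }m\ge0 .
\]
If $r>\rho$, assume also that $Z_i(x)=0$ for $|x-y|\le r/8$. Let $V_i$ act on both variables, as $V_i(x)\cdot\nabla_x+V_i(y)\cdot\nabla_y$, and let $Z_i$ act on $x$ only. We claim that
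\begin{equation}\label{eq:fields}
\|(Z_1\cdots Z_kV_1\cdots V_jG)(\cdot,y)\|_{L^2(\Omega)}\lesssim\rho^{-n/2}.
\end{equation}

Let $\Phi_\tau$ be the composition of the flows of the $V_i$ with small times $\tau_i$. Define $\Xi_\sigma$ in the same way from the $Z_i$, and put $\Psi=\Phi_\tau\circ\Xi_\sigma$. These maps preserve $\Omega$, and their differentials are uniformly close to the identity. Rescaling by $r$ shows that the $\sigma$-derivatives of $\Xi_\sigma$ are $\mathcal O(r)$ and that those of $D\Xi_\sigma$ are $\mathcal O(1)$. Hence all $(\tau,\sigma)$-derivatives of $D\Psi$ are $\mathcal O(1)$.

By a change of variables, $U=G(\Psi(\cdot),\Phi_\tau(y))\in\tH^s(\Omega)$ solves
\begin{equation}\label{eq:pullback}
\mathcal A_{\tau,\sigma}(U,v)=\int_\Omega\varphi_\rho(\Psi(x)-\Phi_\tau(y))\det D\Psi(x)\,v(x)\,dx\qquad\forall v\in\tH^s(\Omega).
\end{equation}
Here $\mathcal A_{\tau,\sigma}$ is $\mathcal A$ with the additional weight
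\[
\Big(\frac{|x-x'|}{|\Psi(x)-\Psi(x')|}\Big)^{n+2s}\det D\Psi(x)\det D\Psi(x').
\]
This weight is bounded below, and all its $(\tau,\sigma)$-derivatives are $\mathcal O(1)$.

On the support of the integrand in \eqref{eq:pullback} we have $|\Xi_\sigma(x)-y|\le2\rho$. There, the pure $\tau$-derivatives of $\Phi_\tau(\Xi_\sigma(x))-\Phi_\tau(y)$ are $\mathcal O(\rho)$. The derivatives that involve $\sigma$ are $\mathcal O(r)$, and they vanish if $r\ge32\rho$, because then $\Xi_\sigma$ fixes $x$ for all $\sigma$. Thus all $(\tau,\sigma)$-derivatives of the source in \eqref{eq:pullback} are $\mathcal O(\rho^{-n/2})$ in $L^2(\Omega)$.

It follows that $U$ depends smoothly on $(\tau,\sigma)$ in $\tH^s(\Omega)$. Differentiating \eqref{eq:pullback} and using coercivity, we find inductively that all its derivatives are $\mathcal O(\rho^{-n/2})$. One derivative in each parameter, taken at zero, gives \eqref{eq:fields}.

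\emph{Step} 2. Cover $\overline\Omega$ by finitely many charts whose coordinates are $n$ of the components of $\hat x$. In a boundary chart the last coordinate is $\df$. An interior chart is compactly contained in $\Omega$ and has the coordinates $x$. Take a fixed smooth partition of unity near $\overline\Omega$, subordinate to the charts, so fine that any two supports are disjoint or lie in a common chart.

We apply this partition in $x$ and in $y$, together with dyadic partitions in $\df(x)$ and $\df(y)$. This splits $\omega_rG^\flat$ into $\mathcal O(1+\log^2\rho_0)$ blocks. On a block, $\df(x)\approx t_x$ and $\df(y)\approx t_y$ with $t_x,t_y\gtrsim\rho_0$ and $t_y\lesssim t_x+r$. In an interior chart we set the corresponding number $t_x$ or $t_y$ equal to $1$. Let $\xi=(\xi',\xi_n)$ and $\zeta=(\zeta',\zeta_n)$ be the chart coordinates of $x$ and $y$. We use the scaled coordinates
\[
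\begin{array}{ll}
(\zeta',\ \zeta_n/t_y,\ (\xi-\zeta)/r)&\text{in a common chart, if }t_x\ge r,\\[2pt]
(\zeta',\ \zeta_n/t_y,\ (\xi'-\zeta')/r,\ \xi_n/t_x)&\text{in a common chart, if }t_x<r,\\[2pt]
(\zeta',\ \zeta_n/t_y,\ \xi',\ \xi_n/t_x)&\text{otherwise; then }r\approx1 .
\end{array}
\]
In these coordinates the cutoff factors of the block have bounded derivatives of every order. Moreover, each point of the block is the center of a ball of fixed radius on which $\df(x)\approx t_x$, $\df(y)\approx t_y$, and $|x-y|\le4r$, with $|x-y|\ge r/4$ if $r>\rho$.

As fields $V$ we take $\partial_{\zeta_i}$, $i<n$, and $\zeta_n\partial_{\zeta_n}$. We multiply them by a fixed cutoff that equals $1$ near both supports in the first two cases. In the third case it equals $1$ near the support in $y$ and $0$ near the support in $x$. As fields $Z$ we take $r\partial_{\xi_i}$, $i<n$, and $\min\{1,r/t_x\}\xi_n\partial_{\xi_n}$. For fixed $y$, we cut them off outside the chart, for $|x-y|\ge8r$, and, if $r>\rho$, for $|x-y|\le r/8$. In an interior chart the last fields are $\partial_{\zeta_n}$ and $r\partial_{\xi_n}$ instead. All these fields satisfy the assumptions of Step 1.

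In the scaled coordinates these $2n$ fields form a frame with a triangular coefficient matrix. Its entries are affine functions with bounded coefficients, and each diagonal entry is comparable to $1$. For instance, in the first case and a boundary chart, write $A=\zeta_n/t_y$ and $E=(\xi_n-\zeta_n)/r$. The tangential fields are coordinate derivatives, and the two normal fields are
\[
A\partial_A+E\partial_E,\qquad\frac{t_yA+rE}{t_x}\,\partial_E=\frac{\xi_n}{t_x}\,\partial_E .
\]
By induction on the order, every derivative in the scaled coordinates is therefore a combination, with bounded coefficients, of the ordered products in \eqref{eq:fields}. The Jacobian of the scaling is $\mathcal O(\rho_0^{-2n})$. So \eqref{eq:fields} and the Sobolev embedding on the balls above bound all scaled derivatives of the block by $\mathcal O(\rho_0^{-3n/2})$.

\emph{Step} 3. Each scaled coordinate is a multiple of one component of $(\hat x,\hat y,\hat x-\hat y)$. We extend the block by zero in these coordinates and regard it as a function of the corresponding $2n$ components of $(X,Y,W)$. We multiply it by cutoffs that equal $1$ on the block. These confine $(X_1,\dots,X_n)$ and $(Y_1,\dots,Y_n)$ to the charts, $W$ to $|W|\lesssim r$, and $X_{n+1},Y_{n+1}$ to $[\rho_0/2,\infty)$. The product represents the block on $B\times B$ and satisfies \eqref{eq:F}. The sum over all blocks is $F_r$.
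\end{proof}

\section{Approximation of the fractional control problem}\label{sec:approx}
\subsection{Integration of piecewise polynomials}
Integrating a piecewise polynomial in one variable produces algebraic functions. The next lemma brings us back to piecewise polynomials. Its constants do not depend on the coefficients that describe the function. This is why we need no assumption on the active set.

\begin{lemma}[approximation of algebraic functions]\label{lem:alg}
Fix $m\ge0$, $D\ge1$, and $\delta\in(0,1)$. Let $g:[0,1]^m\to[-1,1]$ be a function whose graph is a given cell of degree at most $D$. For small $\epsilon>0$ one can compute, with $\mathcal O(\epsilon^{-\delta})$ operations, a piecewise polynomial $\tilde g$ of degree $\mathcal O(1)$ such that $|\tilde g|\le2$ and $\|g-\tilde g\|_{L^2}\le\epsilon$. The constants and the threshold for $\epsilon$ depend only on $m$, $D$, and $\delta$.
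\end{lemma}
\begin{proof}
\emph{Step} 1. Let $A(x,t)$ be a nonzero polynomial of degree at most $D$, and let $R\ge1$. We claim that $\mathcal O(\epsilon^{-\delta})$ operations produce a list $\mathcal L$ of polynomials in $x$, of degree $\mathcal O(1)$, with the following property. For all $x$ outside a set of measure $\mathcal O(\epsilon)$, each root $t_*\in[-R,R]$ of $A(x,\cdot)$ satisfies $|t_*-y(x)|\lesssim\epsilon$ for some $y\in\mathcal L$. The constants may now depend on $R$.

We use induction on the degree of $A$ in $t$. If it is zero, there is no root for almost every $x$. Otherwise, normalize $A$ so that its largest coefficient has modulus $1$. By Proposition \ref{pro:rag}(c), we may restrict to those $x$ for which $A(x,\cdot)$ has a coefficient of modulus at least $\epsilon^D$.

Apply the claim with $(R+1,\epsilon^2,\delta/4)$ to $A_t=\partial_tA$ and, if it is nonzero, to $A_{tt}$. Discard the exceptional sets. Let $\mathcal L'$ consist of the resulting lists and the constant $R+1$. Put
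\[
\varkappa=\epsilon^{\delta/8},\qquad k=\lceil8/\delta\rceil,\qquad\Lambda=\{\pm(1+\varkappa)^j:\ j\in\mathbb Z,\ \epsilon^{3D}\le(1+\varkappa)^j\le\epsilon^{-1}\}.
\]
For $y\in\mathcal L'$ and $\lambda,\mu\in\Lambda$ define the polynomials
\[
y_0=y+\mu,\qquad y_{i+1}(x)=y_i(x)-\lambda^{-1}A(x,y_i(x)).
\]
Let $\mathcal L$ consist of $\mathcal L'$ and all the $y_k$. Their degree is $\mathcal O(1)$, and the cost is $\mathcal O(\epsilon^{-\delta/2}\varkappa^{-2}\log^2\epsilon)=\mathcal O(\epsilon^{-\delta})$.

Fix $x$ and a root $t_*$, and omit $x$ from the notation. Let $t_0$ be the point closest to $t_*$ among $R+1$ and the roots in $[-R-1,R+1]$ of $A_t$ and, if it is nonzero, $A_{tt}$. Put $\ell=|t_*-t_0|\le2R+1$, and pick $y\in\mathcal L'$ with $|y-t_0|\lesssim\epsilon^2$. If $\ell\le\epsilon$, this $y$ is as required.

Let $\ell>\epsilon$. On the interval $|t-t_*|<\min\{\ell,1\}$ the function $A_t$ is monotone and has no zero. Hence $|A_t|\le|A_t(t_*)|$ on one half of this interval. Equivalence of norms on polynomials and scaling give
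\begin{equation}\label{eq:markov}
|\partial_t^jA_t(t_*)|\lesssim\ell^{-j}|A_t(t_*)|,\qquad j\ge0.
\end{equation}
Since $A(t_*)=0$, all coefficients of $A(x,\cdot)$ are then $\mathcal O(\ell^{-D}|A_t(t_*)|)$. Therefore $\epsilon^{2D}\lesssim|A_t(t_*)|\lesssim1$, and there are $\lambda,\mu\in\Lambda$ with
\[
|A_t(t_*)/\lambda-1|\le\varkappa,\qquad|\mu-(t_*-t_0)|\le\varkappa\ell .
\]
For this choice $|y_0-t_*|\lesssim\varkappa\ell$. By \eqref{eq:markov}, $|A_t(t)/\lambda-1|\lesssim\varkappa$ whenever $|t-t_*|\le|y_0-t_*|$. Hence $|y_{i+1}-t_*|\lesssim\varkappa|y_i-t_*|$, and $|y_k-t_*|\lesssim\varkappa^k\le\epsilon$. This proves the claim.

\emph{Step} 2. At each point $(x,g(x))$ one of the nonzero polynomials that describe the graph vanishes; otherwise the graph would contain a vertical segment. Apply Step 1 to these polynomials with tolerance $\epsilon^3$ and an exponent $\delta'$. For the listed $y$, the sets $\{x:|y(x)-g(x)|\le\epsilon/2\}$ cover the cube up to measure $\mathcal O(\epsilon^3)$. They are cells of degree $\mathcal O(1)$ by Proposition \ref{pro:rag}(a).

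Refine them to a partition by Proposition \ref{pro:rag}(b). On each cell let $\tilde g$ be a polynomial $y$ whose set contains the cell, or zero if there is none. Then $\tilde g$ has the stated properties, and the cost is $\mathcal O(\epsilon^{-3c(m)\delta'})$. It remains to choose $\delta'$ small.
\end{proof}

From now on we fix $q\ge1$ and $\eta\in(0,1)$. Let $h$ be a small power of two, and let $\kappa$ be the power of two in $(h^\eta/2,h^\eta]$. We keep to the following convention:
\begin{quote}
The letter $c$ denotes exponents that depend only on $n$, $s$, and $q$. Exponents denoted by $C$, polynomial degrees, and hidden constants may depend on $\eta$ as well.
\end{quote}
Every fixed power of $|\log h|$ is $\mathcal O(\kappa^{-1})$. An approximation is available \emph{to any order} if its error can be made $\mathcal O(h^C)$ for any prescribed $C$ without changing the exponents $c$. For example, tensor product Lagrange interpolation on a grid of width $\kappa$ approximates a fixed smooth function to any order in $W^{1,\infty}$, since we may raise the degree.

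\begin{definition}[short functions]
A piecewise polynomial on a fixed cube of $\R^m$, $m\le3n$, is \emph{short} if it has degree $\mathcal O(1)$, has $\mathcal O(\kappa^{-c})$ cells, and is bounded by $h^{-C}$. A function on $B$ is \emph{locally short} if its product with the indicator of each dyadic cube of side $h$ is given as a short function. A computation is \emph{cheap} if it takes $\mathcal O(\kappa^{-c})$ operations.
\end{definition}

\begin{lemma}[calculus of short functions]\label{lem:calc}
A sum of $\mathcal O(\kappa^{-c})$ short functions, a product of two, and the image of one under $\proj$ are short, and they can be computed cheaply and exactly. The integral of a short function with respect to some or all of its variables can be approximated cheaply, to any order in $L^2$, by a short function.
\end{lemma}
\begin{proof}
For sums and products use Proposition \ref{pro:rag}(b), whose exponent does not depend on the degree. For $\proj$, split each cell into three.

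For the integral it suffices to treat one variable $t$, and one cell $E$ with its polynomial $v$. Each fiber of $E$ is a union of $\mathcal O(1)$ intervals, and $\int v1_E\,dt$ is the sum of the increments of a polynomial primitive over them. By Proposition \ref{pro:rag}(a), the graph of this function is a cell of degree $\mathcal O(1)$. We divide by its bound $h^{-C}$ and apply Lemma \ref{lem:alg}. We take for $\epsilon$ a sufficiently high power of $h$, and then $\delta$ so small that $\epsilon^{-\delta}\le\kappa^{-1}$.
\end{proof}

Each use of Lemma \ref{lem:calc} increases $c$. We may therefore nest it only a number of times that is independent of $h$ and $\eta$.

We also need regularized least squares, a standard device for redundant systems; compare \cite{AH}.

\begin{lemma}[least squares]\label{lem:ls}
Let $v,\psi_1,\dots,\psi_M$ be elements of a Hilbert space. Assume that some combination $\sum\lambda_i^*\psi_i$ is within $\mathcal O(h^{q+1})$ of $v$, and that $M$, $|\lambda^*|$, and the norms of the $\psi_i$ are $\mathcal O(h^{-C})$. Suppose that the inner products of the $\psi_i$ with each other and with $v$ are known to any order. Then one linear system of size $M$ yields a combination within $\mathcal O(h^{q+1})$ of $v$ with coefficients $\mathcal O(h^{-C})$.
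\end{lemma}
\begin{proof}
Minimize the squared distance from $\sum\lambda_i\psi_i$ to $v$ plus $h^{2(q+1+C)}|\lambda|^2$. Comparison with $\lambda^*$ gives both bounds. The normal equations have smallest eigenvalue at least $h^{2(q+1+C)}$. Hence errors of sufficiently high order in their entries do not affect the bounds.
\end{proof}

\subsection{A discretization of the state equation}
We take for $\rho$ and $\rho_0$ fixed integer powers of $h$ such that $\rho_0\le\rho\le h$ and $\rho^s+\rho^{-n/2}\rho_0^\beta\lesssim h^{q+1}$. By Lemma \ref{lem:reg},
\begin{equation}\label{eq:flat}
\|G-G^\flat\|_{\mathcal H}+\|\bS-\bS^\flat\|\lesssim h^{q+1}.
\end{equation}
Choose a degree $D$, independent of $h$, with $\rho_0^{-c_0-4}\kappa^D\le h^{q+1}$. Let $\tilde\df$ be the continuous tensor product Lagrange interpolant of $\df$, of degree $D$, on the grid of width $\kappa$ in $B$. Then $\|\df-\tilde\df\|_{W^{1,\infty}(B)}\lesssim\kappa^D$. We write $\tilde x=(x,\tilde\df(x))$.

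Let $\mathcal I$ be the partition of a fixed, sufficiently large interval by the points $\pm\rho_0((1+\kappa)^j-1)$, $j\ge0$. It has $\mathcal O(\kappa^{-2})$ elements, and the element that contains $t$ has length comparable to $\kappa(|t|+\rho_0)$.

\begin{proposition}[computation of the kernel]\label{pro:kernel}
One can compute cheaply a short function $\tilde G$ on $B\times B$ with $\|G^\flat-\tilde G\|_{\mathcal H}\lesssim h^{q+1}$.
\end{proposition}
\begin{proof}
Let $F=\sum_rF_r$, and write $\Upsilon=(X,Y,W)$. On the support of $F_r$ we have $r\gtrsim|W|+\rho_0$. So \eqref{eq:F} gives, on bounded sets,
\[
|\partial^\nu F(\Upsilon)|\lesssim\rho_0^{-c_0-1}\prod_{i=1}^{3n+3}(|\Upsilon_i|+\rho_0)^{-\nu_i}.
\]
Let $IF$ be the continuous Lagrange interpolant of degree $D$ on the product grid $\mathcal I^{3n+3}$. Scaling each box to the unit cube gives $\|F-IF\|_{W^{1,\infty}}\lesssim\rho_0^{-c_0-2}\kappa^D$. Also $\|F\|_{C^2}\lesssim\rho_0^{-c_0-3}$. Therefore
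\begin{equation}\label{eq:interp}
\|(IF)(\tilde x,\tilde y,\tilde x-\tilde y)-G^\flat(x,y)\|_{W^{1,\infty}(B\times B)}\lesssim h^{q+1}.
\end{equation}

Only nodal basis functions supported in $\{X_{n+1},Y_{n+1}\ge\rho_0/4\}$ occur in $IF$. Let $\psi_i(x,y)$ be all these basis functions, evaluated at $(\tilde x,\tilde y,\tilde x-\tilde y)$. There are $\mathcal O(\kappa^{-c})$ of them. They are short, are supported in $\Omega\times\Omega$, and have Lipschitz constants $\mathcal O(h^{-C})$. By \eqref{eq:flat} and \eqref{eq:interp}, a combination of them with coefficients $\mathcal O(h^{-C})$ is within $\mathcal O(h^{q+1})$ of $G$ in $\mathcal H$.

To apply Lemma \ref{lem:ls} with $v=G$, we must compute the inner products cheaply and to any order. By the definition of $G$,
\[
(G,\psi_i)_{\mathcal H}=\iint_{B\times B}\varphi_\rho(x-y)\psi_i(x,y)\,dx\,dy .
\]
Here we replace $\varphi$ by an interpolant and use Lemma \ref{lem:calc}.

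Next, $(\psi_i,\psi_j)_{\mathcal H}$ is an integral in $(x,x',y)$. The region $|x-x'|>1$ contributes a known multiple of $\iint\psi_i\psi_j$. The region $|x-x'|<h^{C'}$ contributes $\mathcal O(h^{(2-2s)C'-2C})$, which is negligible for large $C'$. On the remaining region we replace $t^{-n/2-s}$, $t=|x-x'|^2$, by Taylor polynomials on a geometric grid of ratio $1+\kappa$. This is accurate to any order and makes the integrand short, so Lemma \ref{lem:calc} applies again.
\end{proof}

Let $\bS_r$ be the operator with kernel $\omega_r(x-y)G^\flat(x,y)$. Then
\[
\bS^\flat=\Sn+\Sf,\qquad\Sf=\sum_{h<r\le1}\bS_r .
\]
Let $\mathbb W_r$ be the space of functions that are polynomials of degree at most $nD^2$ on each of the cells
\[
T=\{x\in Q':\ \tilde\df(x)\in I\},\qquad Q'\subset\overline B\text{ a dyadic cube of side }\kappa r,\quad I\in\mathcal I .
\]
Cubes and intervals are taken half-open. We store an element of $\mathbb W=\sum_{h<r\le1}\mathbb W_r$ through its monomial coefficients on all these cells. A cube of side $h$ meets $\mathcal O(\kappa^{-c})$ of them. So an element of $\mathbb W$ with coefficients $\mathcal O(h^{-C})$ can be converted into a locally short function with $\mathcal O(h^{-n}\kappa^{-c})$ operations.

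\begin{proposition}[near and far fields]\label{pro:apply}
Let $g$ be locally short with $\|g\|\lesssim1$. With $\mathcal O(h^{-n}\kappa^{-c})$ operations one can compute
\begin{enumerate}
\item[(a)] a locally short function within $\mathcal O(h^q)$ of $\Sn g$ in $L^2(B)$;
\item[(b)] an element of $\mathbb W$ within $\mathcal O(h^q)$ of $\Sf g$ in $L^2(B)$. Its coefficients are $\mathcal O(h^{-C})$, with $C$ independent of $g$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Replace $G^\flat$ by $\tilde G$ and $\omega(|\cdot|)$ by an interpolant of sufficiently high order. This changes the operator by $\mathcal O(h^{q+1})$. For $x$ in a cube of side $h$, only the values of $g$ on $\mathcal O(1)$ neighboring cubes enter. The integrand is thus short, and we apply Lemma \ref{lem:calc} once for each cube.

(b) Fix $r$. By Theorem \ref{thm:kernel}, $\bS_rg(x)=\Theta(\hat x)$, where $\Theta(X)=\int_BF_r(X,\hat y,X-\hat y)g(y)\,dy$ satisfies
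\[
|\partial^\mu\Theta(X)|\lesssim\rho_0^{-c_0}r^{-\mu_1-\dots-\mu_n}\min\{r,|X_{n+1}|+\rho_0\}^{-\mu_{n+1}} .
\]
In particular $|\Theta(\hat x)-\Theta(\tilde x)|\lesssim h^{q+1}$. On a cell $T$ the point $x$ varies by $\mathcal O(\kappa r)$, and $\tilde\df(x)$ varies by $\mathcal O(\kappa\min\{r,|\tilde\df(x)|+\rho_0\})$. A Taylor polynomial of $\Theta$ of degree $D$, evaluated at $\tilde x$, therefore approximates $\bS_rg$ on $T$ with error $\mathcal O(h^{q+1})$. Since $\tilde\df$ is a polynomial on $T$, this gives an element of $\mathbb W_r$ with coefficients $\mathcal O(h^{-C})$.

The function $v_r(x)=\int_B\omega_r(x-y)\tilde G(x,y)g(y)\,dy$ is within $\mathcal O(h^{q+1})$ of $\bS_rg$. We apply Lemma \ref{lem:ls} to $v_r$ and the functions $x^\mu1_T$. The linear system is block diagonal with blocks of size $\mathcal O(1)$, and its matrix entries are given by Lemma \ref{lem:calc}.

To compute the moments $(v_r,x^\mu1_T)$, we interpolate the cutoff $\omega_r$ on a grid of width $\kappa r$ and split the integral in $y$ over the cubes of side $h$. Each cube lies within distance $\mathcal O(r)$ of only $\mathcal O(\kappa^{-c})$ cells $T$, and each such pair is cheap. Summing over the $\mathcal O(|\log h|)$ values of $r$ proves (b).
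\end{proof}

\subsection{A fully discrete scheme}
Let $f_h$ and $u_{d,h}$ be given functions that are polynomials of fixed degree on each dyadic cube of side $h$ in $B$, with $\|f_h\|+\|u_{d,h}\|\lesssim1$. They are locally short. For a control $v$, the far fields of the state and of the adjoint state are
\[
\mathbf W_1(v)=\Sf(f_h+v),\qquad\mathbf W_2(v)=\Sf\big(\Sn(f_h+v)+\mathbf W_1(v)-u_{d,h}\big).
\]
The map $\mathbf W=(\mathbf W_1,\mathbf W_2)$ is affine. For a frozen pair $w=(w_1,w_2)$ we set
\[
\mathbf T_w(z)=\proj\Big(-\alpha^{-1}\big[\Sn\big(\Sn(f_h+z)+w_1-u_{d,h}\big)+w_2\big]\Big).
\]
Fix a number $L\ge2+\|\bS\|^2/\alpha$, and put
\[
\vartheta=\frac1{2L^2},\qquad k=\Big\lceil\frac q{2s}\Big\rceil,\qquad j_h=(\log_2h)^2 .
\]
In the following scheme, every application of $\Sn$ or $\Sf$ is replaced by its approximation from Proposition \ref{pro:apply}. The letter $a$ also denotes the constant function.
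\begin{enumerate}
\item Compute $\tilde G$, and set $w^0=\mathbf W(a)\in\mathbb W^2$.
\item For $j=0,\dots,j_h$, obtain $z^j$ by applying $\mathbf T_{w^j}$ to $a$ a total of $k$ times. Then set $w^{j+1}=(1-\vartheta)w^j+\vartheta\mathbf W(z^j)\in\mathbb W^2$.
\item Return $z_h=z^{j_h}$ and $u_h=(\Sn+\Sf)(f_h+z_h)$.
\end{enumerate}
The inner iteration restarts from $a$ for each $j$. Only the coefficients of $w^j$ pass to the next step, so the cells created by $\proj$ do not accumulate.

\subsection{A priori error estimates}
\begin{theorem}[error estimate of arbitrary order]\label{thm:main}
Let $n\ge1$, $s\in(0,1)$, $\alpha>0$, and $a<b$. Let $\Omega$ be bounded with $C^\infty$ boundary, and let $f,u_d\in L^2(\Omega)$. Let $f_h,u_{d,h}$ be piecewise polynomials of fixed degree on the uniform grid of width $h$, uniformly bounded in $L^2(B)$. For all $q\ge1$ and $\delta>0$ there is $\eta>0$ with the following property.

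For small $h$, the scheme takes $\mathcal O(h^{-n-\delta})$ operations. It returns piecewise polynomials $z_h$ and $u_h$ with $\mathcal O(h^{-n-\delta})$ cells and of degree bounded independently of $h$. They satisfy $a\le z_h\le b$ and
\begin{equation}\label{eq:main}
\|\bar z-z_h\|_{L^2(\Omega)}+\|\bar u-u_h\|_{L^2(\Omega)}\lesssim\|\bS(f-f_h)\|+\|\bS(u_d-u_{d,h})\|+h^q .
\end{equation}
The constants depend on $f$, $u_d$, $f_h$, and $u_{d,h}$ only through the degree and the $L^2$-bound of the last two.
\end{theorem}
\begin{proof}
We divide the proof into four steps. Terms $\mathcal O(h^q)$ are understood in $L^2(B)$ and are uniform in $j$.

\emph{Step} 1. We identify the equation that $z^j$ solves approximately. Since $\proj$ is applied exactly, $a\le z^j\le b$. Define $v^0=a$ and $v^{j+1}=(1-\vartheta)v^j+\vartheta z^j$; these functions are never computed. Each $v^j$ is a convex combination of $a,z^0,\dots,z^{j-1}$, and $w^j$ is the same combination of the computed values of $\mathbf W$. As $\mathbf W$ is affine,
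\[
w^j=\mathbf W(v^j)+\mathcal O(h^q),
\]
and the coefficients of $w^j$ are $\mathcal O(h^{-C})$ uniformly in $j$. By induction on $j$, all functions to which Proposition \ref{pro:apply} is applied are uniformly bounded in $L^2(B)$.

By Lemma \ref{lem:reg}, the exact map $\mathbf T_w$ has Lipschitz constant $\mathcal O(h^{2s})$. Each of the $k$ inner steps is carried out with error $\mathcal O(h^q)$, and $2sk\ge q$. Hence $z^j=\mathbf T_{w^j}(z^j)+\mathcal O(h^q)$. For $w=\mathbf W(v)$, the square bracket in the definition of $\mathbf T_w(z)$ equals
\[
\bS^\flat\big(\bS^\flat(f_h+v)-u_{d,h}\big)+\Sn^2(z-v).
\]
Let $z^*$ and $p^*$ solve \eqref{eq:opt} for the data $f_h,u_{d,h}$, and put $e^j=v^j-z^*$ and $\hat e^j=z^j-z^*$. With \eqref{eq:flat} we obtain
\begin{equation}\label{eq:residual}
z^j=\proj\Big(-\alpha^{-1}\big[p^*+\bS^2e^j+\Sn^2(\hat e^j-e^j)\big]\Big)+\mathcal O(h^q).
\end{equation}

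\emph{Step} 2. We subtract $z^*=\proj(-p^*/\alpha)$ from \eqref{eq:residual}. The difference quotients of $\proj$ lie in $[0,1]$. So there is a measurable function $0\le\theta_j\le1$ such that
\[
\hat e^j=-\alpha^{-1}\theta_j\big[\bS^2e^j+\Sn^2(\hat e^j-e^j)\big]+\mathcal O(h^q).
\]
For small $h$ this gives
\begin{equation}\label{eq:linear}
\|\hat e^j\|\lesssim\|e^j\|+h^q,\qquad\|\hat e^j+\alpha^{-1}\theta_j\bS^2e^j\|\lesssim h^{2s}\|e^j\|+h^q .
\end{equation}

\emph{Step} 3. We show that the outer iteration contracts. The inner product $\langle e,e'\rangle_*=(\bS^2e+\alpha e,e')$ defines an equivalent norm $\|\cdot\|_*$ on $L^2(B)$. For $0\le\theta\le1$, let $\mathbf Me=e+\alpha^{-1}\theta\bS^2e$. Then $\|\mathbf Me\|_*\le L\|e\|_*$. By Young's inequality,
\[
\langle e,\mathbf Me\rangle_*=\|e\|_*^2+\alpha^{-1}(\theta\bS^2e,\bS^2e)+(\theta\bS^2e,e)\ge\|e\|_*^2-\tfrac\alpha4\|e\|^2\ge\tfrac34\|e\|_*^2 .
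\]
Consequently,
\[
\|e-\vartheta\mathbf Me\|_*^2\le(1-\tfrac32\vartheta+\vartheta^2L^2)\|e\|_*^2=(1-\vartheta)\|e\|_*^2 .
\]
Since $e^{j+1}=e^j+\vartheta(\hat e^j-e^j)$, the second estimate in \eqref{eq:linear} yields, for small $h$,
\[
\|e^{j+1}\|_*\le(1-\vartheta/4)\|e^j\|_*+\mathcal O(h^q).
\]
We have $\|e^0\|\le b-a$ and $(1-\vartheta/4)^{j_h}\lesssim h^q$. Thus $\|e^{j_h}\|\lesssim h^q$, and \eqref{eq:linear} gives $\|z_h-z^*\|\lesssim h^q$. Lemma \ref{lem:data} now proves \eqref{eq:main} for the control. The estimate for the state follows from $u_h=\bS(f_h+z_h)+\mathcal O(h^q)$.

\emph{Step} 4. We count the operations. The kernel $\tilde G$ is cheap. Each outer step starts from coefficients in the fixed space $\mathbb W^2$. It nests Lemma \ref{lem:calc} and Proposition \ref{pro:apply} a number of times that depends only on $k$, hence only on $q$ and $s$. It therefore costs $\mathcal O(h^{-n}\kappa^{-c})$ operations and produces locally short functions, with $c$ independent of $\eta$ and $j$. There are $j_h+1=\mathcal O(\kappa^{-1})$ outer steps. The total cost is $\mathcal O(h^{-n-c\eta})$ with $c=c(n,s,q)$, and we choose $\eta\le\delta/c$.
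\end{proof}

\begin{corollary}[rates in terms of the work]\label{cor:rates}
Let $\Omega$, $s$, $\alpha$, $a$, and $b$ be as in Theorem \ref{thm:main}, and let $\delta>0$. For large $N$, the scheme achieves the following errors with at most $N$ operations and $N$ cells.
\begin{enumerate}
\item[(a)] If $f,u_d\in C^\gamma(\overline B)$, $\gamma>0$, are given through point values, then
\[
\|\bar z-z_h\|_{L^2(\Omega)}+\|\bar u-u_h\|_{L^2(\Omega)}\lesssim N^{-\gamma/n+\delta}.
\]
\item[(b)] If $f,u_d\in H^\gamma(B)$, $\gamma\ge0$, are given through their polynomial moments on dyadic cubes, then
\[
\|\bar z-z_h\|_{L^2(\Omega)}+\|\bar u-u_h\|_{L^2(\Omega)}\lesssim N^{-(\gamma+\min\{2s,s+1/2\})/n+\delta}.
\]
\end{enumerate}
The constants are uniform on bounded sets of data.
\end{corollary}
\begin{proof}
In case (a), let $f_h$ and $u_{d,h}$ be Lagrange interpolants of degree $\lceil\gamma\rceil$. The data terms in \eqref{eq:main} are then $\mathcal O(h^\gamma)$.

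In case (b), use the $L^2(B)$-projection $\Pi$ onto piecewise polynomials of degree $\lceil\gamma\rceil+1$. For $g\in H^\gamma(B)$, $v\in L^2(B)$, and $0\le\mu<\min\{2s,s+1/2\}$, Proposition \ref{pro:state} gives
\[
(\bS(g-\Pi g),v)=(g-\Pi g,\bS v-\Pi\bS v)\lesssim h^{\gamma+\mu}\|g\|_{H^\gamma(B)}\|v\| .
\]
In both cases apply Theorem \ref{thm:main} with $q=\gamma+2$ and a small exponent $\delta'$, and take $h\approx N^{-1/(n+\delta')}$.
\end{proof}

For $s\le1/2$ and $\gamma=1/2-s$, part (b) gives the exponent $(s+1/2)/n$, which is the order found in \cite{DGO} on smooth domains. The exponent now grows without bound with $\gamma$. The classical bump function argument \cite{Novak} shows that the exponent in (a) is optimal.

\begin{proposition}[lower bound]
Let $a\le0<b$ and $\gamma>0$. Consider any deterministic method that uses at most $N$ point values of $f$ and $u_d$, possibly chosen adaptively. There are data in the unit ball of $C^\gamma(\overline B)$ for which its $L^2(\Omega)$-error for the control is $\gtrsim N^{-\gamma/n}$.
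\end{proposition}
\begin{proof}
The function $\bS1$ is continuous, nonnegative, and nonzero. So it has a positive lower bound on some cube in $\Omega$. Divide this cube into at least $2N$ congruent subcubes of side comparable to $N^{-1/n}$. Run the method with $f=u_d=0$, for which the optimal control is zero. At least half of the subcubes contain no evaluation point in their interior.

Let $\psi\ge0$ be a sum of scaled smooth bumps, one in each of these subcubes, whose height is a small fixed multiple of $N^{-\gamma/n}$. Then $\|\psi\|_{C^\gamma}\le1$ and $0\le\bS\psi\le\alpha b$. Moreover,
\[
\|\bS\psi\|\ge(\psi,\bS1)\gtrsim N^{-\gamma/n}.
\]
The method returns the same output for $f=0$ and $u_d=\psi$. For these data $\bar z=\proj((\bS\psi-\bS^2\bar z)/\alpha)$, while $\proj(\bS\psi/\alpha)=\bS\psi/\alpha$. Hence $\|\bS\psi\|\le(\alpha+\|\bS\|^2)\|\bar z\|$. For one of the two data sets the error is at least $\|\bar z\|/2\gtrsim N^{-\gamma/n}$.
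\end{proof}

\section{Conclusion}
On smooth domains, neither the boundary singularity nor the active set limits the order at which the fractional control problem can be solved. Up to an arbitrarily small loss in the exponent, the number of real operations is that needed to resolve the data. We have not addressed domains with corners, rounding errors, or the dependence of the constants on $\alpha$ and $s$. The polynomial degree in our construction grows very quickly with the desired order. It remains open whether a scheme of moderate degree attains the same rates for all active sets.

\end{document}
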